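\documentclass[a4paper,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\negl}{\mathrm{negl}}

\title{Sharp thresholds for disentangling group and link persistence from one snapshot with long-lived links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much one snapshot of the stationary dynamic planted partition model reveals about its parameters when links live for a long time $L$. We assume that assortativity and group persistence are bounded away from one, that the mean degree $c$ is at most $L^{2-\delta}$ and at most a constant fraction of the number of nodes $N$, and that $L\le N\le\exp(L^{o(1)})$. In this regime no partition, present or past, can be detected. We compute the asymptotic total variation distance between the snapshots of any two such models, and show that signed cycle counts attain it. A staircase of thresholds follows. The two persistences can be told apart from $c\asymp L^{3/2}$ on if the assortativity and the number of groups are known. If only the number of groups is known, the threshold is $L^{8/5}$ or $L^{5/3}$, depending on the range allowed for the group persistence. Below these degrees every estimator fails. If the number of groups is unknown too, it is confounded with the lifetime of links throughout the regime.
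\end{abstract}

\vspace{1cm}

A temporal network can remember its past because nodes stay in their groups, or because links survive. Barucca, Lillo, Mazzarisi and Tantari \cite{BLMT} added the second mechanism, with strength $\xi$, to the dynamic block model of Ghasemian et al.\ \cite{Gha}, which has group persistence $\eta$. They describe a single snapshot as a static block model with an effective assortativity, and they learn $\xi$ and $\eta$ from the partitions inferred along a sequence of snapshots. When $1-\xi$ is of order $1/L$, their detectability line lies at mean degree $c\asymp L^2$. Link persistence in block models is studied further in \cite{AT,DCT}, and the separation of node memory from link memory in other models in \cite{MBLT,Tiz}.

The effective description suggests that one snapshot carries a single combination of the parameters, and that nothing can be learned below the detectability line. The latter is indeed the case for the sparse static model with two symmetric groups \cite{MNS}. We show that for long-lived links one can do polynomially better, and we find exactly how much better. Under the assumptions of Section~\ref{sec:model}, and for a known number of groups, one snapshot determines both persistences and the assortativity as soon as $c\gg L^{5/3}$. In general this cannot be improved. Prior knowledge lowers the exponent to $8/5$, $3/2$ or $4/3$, each time with a matching lower bound and no logarithmic loss. On the other hand, we exhibit a model with two groups and a model with three groups whose snapshots are indistinguishable up to $c=L^{2-\delta}$.

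The closest earlier work concerns latent space graphs, since a snapshot is a dot product graph whose latent vectors have effective dimension of order $L$. Signed triangles were introduced for such graphs in \cite{BDER}. Longer signed cycles were used for block models in \cite{Ban}, and for estimating spectral moments in \cite{KV}. Mao, Wu and Xu \cite{MWX} proved that a graph with uniform latent points on a sphere and a linear kernel of constant relative strength becomes Erd\H{o}s--R\'enyi at dimension $c^{3/4}$. This is the analogue of our first exponent, $4/3$. See \cite{BB} for the hypercube, and \cite{HL,MW} for further results on detecting geometry. These works test against an Erd\H{o}s--R\'enyi graph, as do the contiguity results for block models with fixed parameters \cite{MNS,BMNN}. Our other exponents require comparing two planted laws that are both asymptotically singular to it, and whose latent coordinates are dependent. Comparisons of two planted models were studied for low-degree polynomial tests in \cite{RSWY}, whereas our lower bounds hold for all tests. A related hierarchy of transitions is known for Wishart matrices \cite{CW}.

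One step of our proof is the comparison with an erasure channel used in information percolation by Polyanskiy and Wu \cite{PW}; see also \cite{AB}. Applied to the whole snapshot, this comparison gives a supercritical graph and is of no use. We get around this by working with Fisher information, whose convexity allows us to perturb only boundedly many instants of the past at once.

Section~\ref{sec:model} fixes the model and the regime. Section~\ref{sec:snap} gives the distance between two snapshots and derives it from two estimates, which are proved in Sections~\ref{sec:cycles} and~\ref{sec:fisher}. Section~\ref{sec:stairs} obtains the thresholds. Section~\ref{sec:comp} shows that the communities are undetectable at all of them.

\section{Definition of the model}\label{sec:model}

Each of $N$ nodes carries a label in $\{1,\dots,k\}$. At every step a node keeps its label with probability $\eta$, and otherwise draws a uniform one. Each pair keeps its state, linked or not, with probability $\xi$. Otherwise the state is redrawn, and the pair is linked with probability $p(1+a(k-1))$ if its current labels agree and $p(1-a)$ if they differ. Here $p=c/N$ and $a$ is the assortativity. We observe one adjacency matrix $A$ of the stationary process, which is the limit $t\to\infty$ in \cite{BLMT}. The mean degree $c$ is treated as known.

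Let $g_i^s$ be the label of node $i$ at $s\ge0$ steps \emph{before} the observation. By reversibility, $(g_i^s)_s$ is the same Markov chain. Represent the labels by the vertices $y_i^s\in\mathbb R^{k-1}$ of a centred regular simplex, scaled so that for $e=\{i,j\}$
\[
h_e^s:=k\,\mathbf 1\{g_i^s=g_j^s\}-1=y_i^s\cdot y_j^s,\qquad \E\, y_i^s=0,\qquad \E\, y_i^s(y_i^{s'})^{\top}=\eta^{|s-s'|}\,\mathrm{Id}.
\]
A pair was last redrawn $s$ steps ago with probability $(1-\xi)\xi^s$. Hence, given all the labels, the entries $A_e$ are independent and
\begin{equation}\label{eq:model}
\PP(A_e=1\mid g)=p(1+K_e),\qquad K_e=\sum_s w_sh_e^s,\qquad w_s=a(1-\xi)\xi^s .
\end{equation}
Given the labels at one instant only, the links are in general dependent. The effective static model of \cite{BLMT} reproduces their marginals but omits this dependence, which is the source of the information studied here.

We write $\xi=e^{-1/(\lambda L)}$, where $L$ is a known scale, so that links live for about $\lambda L$ steps. The parameter is
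\[
\theta=(k,a,\lambda,\eta)\in\Theta:=\{2,\dots,k_0\}\times[0,a_0]\times[\lambda_0^{-1},\lambda_0]\times[0,\eta_0],
\]
with fixed $k_0\ge2$, $\lambda_0>1$ and $a_0,\eta_0\in(0,1)$. The law of $A$ is $\PP_\theta$. Throughout the paper $L\to\infty$ and, for a fixed $\delta>0$,
\begin{equation}\label{eq:regime}
1\le c\le L^{2-\delta},\qquad c\le \frac N{2k_0},\qquad L\le N,\qquad \log N=L^{o(1)} .
\end{equation}
This covers dense graphs as well as graphs of degree $N^{o(1)}$. We set $\varepsilon=c/L^2$ and $\tilde c=c/(1-p)$, and we fix an integer $m\ge6$ with $(m+1)\delta>2$.

Constants $C$ depend only on $\Theta$, $\delta$ and $m$, and all error terms are uniform in the parameters. A quantity is \emph{negligible}, written $\negl$, if it is $O(N^{-M})$ for every fixed $M$.

\section{Single snapshot inference}\label{sec:snap}

Let $P_j$ be the Legendre polynomials and $\Phi$ the standard normal distribution function. Define
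\begin{equation}\label{eq:psi}
\psi_j(\theta)=(k-1)\lambda\Big(\frac a\lambda\Big)^jP_{j-1}(x),\qquad x=\frac{1+\eta^2}{1-\eta^2},\qquad j\ge3 .
\end{equation}

\begin{theorem}\label{thm:tv}
Under \eqref{eq:regime}, uniformly over $\theta,\theta'\in\Theta$,
\[
\TV(\PP_\theta,\PP_{\theta'})=2\Phi(\Delta/2)-1+o(1),\qquad
\Delta^2=L^2\sum_{j\ge3}\Big(\frac{\tilde c}{L^2}\Big)^j\,\frac{(\psi_j(\theta)-\psi_j(\theta'))^2}{2j^3}.
\]
The distance is asymptotically attained by thresholding a linear combination of signed counts of cycles of length at most $m$.
\end{theorem}

Since $|\psi_j|\le C^j$, the terms with $j>m$ contribute $O(L^2\varepsilon^{m+1})=o(1)$ to $\Delta^2$. The proof has three parts:
\begin{enumerate}
\item we embed both models in one family, in which only the weights $w_s$ vary;
\item we join them by a path along which the mean cycle counts move almost linearly;
\item we show that along this path the score is almost a linear function of the cycle counts.
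\end{enumerate}

\subsection*{A common family}
Let $R=\lceil L\log^2N\rceil$. The weights with $s>R$ have negligible sum. By coupling the links, deleting these weights changes the joint law of labels and graph negligibly, and we delete them from now on.

Give each node two independent label histories, with parameters $(k,\eta)$ and $(k',\eta')$. A \emph{site} is an age in $\{0,\dots,R\}$ in one of the two histories. Sites in different histories are at infinite distance. A vector $w$ indexed by sites is \emph{admissible} if
\[
0\le w_s\le 2\lambda_0/L,\qquad \sum_sw_s\le a_0 .
\]
It defines a law $\PP_w$ through the first two formulas in \eqref{eq:model}, with link probabilities in $[(1-a_0)p,\frac12]$.

For a cycle $\Gamma$ of length $j$ put $t_j(w)=\E\prod_{e\in\Gamma}K_e$. Terms that involve both histories vanish, so $t_j$ is the sum of
\begin{equation}\label{eq:trace}
(k-1)\sum_{s_1,\dots,s_j}\ \prod_{i=1}^jw_{s_i}\eta^{|s_i-s_{i+1}|},\qquad s_{j+1}=s_1,
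\end{equation}
over the first history and of the same expression for the second. For $3\le j\le m$ define
\[
z_j(w)=\frac{\tilde c^{\,j/2}}{\sqrt{2j}}\,t_j(w),\qquad
T_j=\frac{\tilde c^{\,j/2}}{\sqrt{2j}}\ \operatorname*{ave}_{\Gamma}\ \prod_{e\in\Gamma}\frac{A_e-p}{p},
\]
where the average runs over the $j$-cycles of the complete graph. Let $z$ and $T$ be the corresponding vectors. The Fisher information of the snapshot in a direction $\alpha$ is $I_w(\alpha)=\sum_A(\partial_\alpha\PP_w(A))^2/\PP_w(A)$. The next two statements hold uniformly over admissible $w$.

\begin{proposition}\label{prop:cycles}
$\E_wT=z(w)$ and $\operatorname{Cov}_wT=\mathrm{Id}+o(1)$.
\end{proposition}

\begin{proposition}\label{prop:fisher}
Uniformly in $\alpha$, we have $I_w(\alpha)\le(1+o(1))\,|\partial_\alpha z(w)|^2+o(1)\,\|\alpha\|_1^2$.
\end{proposition}

\subsection*{The path}
We switch a history off by shortening its memory. For $0<r\le1$ let
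\[
w^\theta_s(r)=b\,e^{-(s+1)/(r\lambda L)},\qquad b=a\,(e^{1/(\lambda L)}-1),
\]
and let $w^\theta(0)=0$. These weights are smooth and nondecreasing in $r$, and at $r=1$ they are those of \eqref{eq:model}. By convexity of the exponential, their sum is at most $b/(e^{1/(r\lambda L)}-1)\le ra$.

\begin{lemma}\label{lem:path}
For $3\le j\le m$, the function $r\mapsto t_j(w^\theta(r))-rL^{1-j}\psi_j(\theta)/j$ has total variation $O(L^{-j})$ on $[0,1]$.
\end{lemma}

\begin{proof}
Restoring the ages $s>R$ adds a nondecreasing, negligible function of $r$, so we may sum over all ages. Put $u=1/(r\lambda L)$. Summing \eqref{eq:trace} over the value of $\min_is_i$ gives
\[
t_j=(k-1)b^j\frac{G(u)}{e^{ju}-1},\qquad G(u)=\sum_{\min_i s_i=0}e^{-u\sum_is_i}\prod_i\eta^{|s_i-s_{i+1}|}.
\]
The product is at most $\eta_0^{\max_i s_i}$, so $G$ and its first two derivatives are bounded on $[0,\infty)$. The sum $G(0)$ runs over $j$-tuples of integers modulo translation. The Fourier series of $\eta^{|s|}$ is $(x-\sqrt{x^2-1}\cos\omega)^{-1}$, so Laplace's integral for the Legendre polynomials gives
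\[
G(0)=\frac1{2\pi}\int_0^{2\pi}\big(x-\sqrt{x^2-1}\cos\omega\big)^{-j}\,d\omega=P_{j-1}(x).
\]
The difference $G(u)/(e^{ju}-1)-G(0)/(ju)$ has bounded derivative on $(0,1]$. On $[1,\infty)$ both its terms are bounded and monotone. Its total variation is therefore $O(1)$. Finally, $b=a/(\lambda L)+O(L^{-2})$, so that
\[
(k-1)b^jG(0)/(ju)=r\big(L^{1-j}\psi_j/j+O(L^{-j})\big),
\]
where the bracket does not depend on $r$.
\end{proof}

Let $w(r)$ equal $w^\theta(1-r)$ on the first history and $w^{\theta'}(r)$ on the second. For large $L$ this is an admissible path from $\theta$ to $\theta'$. Write $\PP_r$ and $z(r)$ for the objects along it, and put
\[
D_j=\frac{\tilde c^{\,j/2}L^{1-j}}{j\sqrt{2j}}\big(\psi_j(\theta')-\psi_j(\theta)\big),\qquad 3\le j\le m .
\]
Then $|D|^2=\Delta^2+o(1)$ and, by monotonicity and Lemma~\ref{lem:path},
\begin{equation}\label{eq:path}
\int_0^1\|\dot w\|_1\,dr\le2,\qquad \int_0^1|\dot z-D|\,dr=O(\varepsilon^{3/2})=o(1).
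\end{equation}

\subsection*{Proof of Theorem~\ref{thm:tv}}
It suffices to treat sequences of pairs $\theta,\theta'$ along which $|D|$ has a limit $\Delta_\infty\in[0,\infty]$. Let $X=D\cdot(T-z(0))$. By Proposition~\ref{prop:cycles} and \eqref{eq:path}, under $\PP_r$ it has mean $r|D|^2+o(|D|)$ and variance $(1+o(1))|D|^2$. If $\Delta_\infty=\infty$, the test $X>|D|^2/2$ has vanishing errors by Chebyshev's inequality.

Suppose $\Delta_\infty<\infty$, and let $\ell_r=\partial_r\log\PP_r(A)$. Differentiating $\E_rT=z(r)$ gives $\E_r[\ell_r(T-z(r))]=\dot z$. The two propositions then yield
\[
\E_r\big(\ell_r-\dot z\cdot(T-z(r))\big)^2=I_{w}(\dot w)-2|\dot z|^2+\dot z^\top(\operatorname{Cov}_rT)\,\dot z\le o(1)\big(|\dot z|+\|\dot w\|_1\big)^2 .
\]
Moreover,
\[
\dot z\cdot(T-z(r))=X-r|D|^2+(\dot z-D)\cdot(T-z(r))-D\cdot(z(r)-z(0)-rD).
\]
Together with \eqref{eq:path}, this shows that $\int_0^1\E_r\big|\ell_r-X+r|D|^2\big|\,dr\to0$. Now
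\[
\partial_r\Big(\PP_r(A)e^{-rX+r^2|D|^2/2}\Big)=\PP_r(A)e^{-rX+r^2|D|^2/2}\big(\ell_r-X+r|D|^2\big).
\]
Integrating, we obtain for every fixed $M$ and $r\in[0,1]$
\begin{equation}\label{eq:lan}
\sum_{A:\,|X|\le M}\Big|\PP_r(A)-\PP_0(A)e^{rX-r^2|D|^2/2}\Big|\to0 .
\end{equation}

The variable $X$ is tight under each $\PP_r$. Let $\nu$ be a subsequential limit of its law under $\PP_0$. By \eqref{eq:lan}, its law under $\PP_r$ converges along the same subsequence to $e^{r\zeta-r^2\Delta_\infty^2/2}\nu(d\zeta)$, and by tightness this measure has mass one. A Laplace transform on an interval determines the law, so $\nu=\mathcal N(0,\Delta_\infty^2)$. Taking $r=1$ and letting $M\to\infty$,
\[
\TV(\PP_0,\PP_1)\to1-\int\min\big(1,e^{\zeta-\Delta_\infty^2/2}\big)\,\nu(d\zeta)=2\Phi(\Delta_\infty/2)-1 .
\]
Under $\PP_1$ the limit law of $X$ is $\mathcal N(\Delta_\infty^2,\Delta_\infty^2)$, so the test $X>|D|^2/2$ attains this value when $\Delta_\infty>0$. When $\Delta_\infty=0$ every test does. \qed

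\section{Signed cycle counts}\label{sec:cycles}

We identify a graph $F$ with its set of edges, and write $\kappa(F)$ for the dimension of its cycle space.

\begin{lemma}\label{lem:moment}
If $F$ is a simple graph with at most $2m$ edges, then $|\E\prod_{e\in F}K_e|\le CL^{\kappa(F)-|F|}$.
\end{lemma}

\begin{proof}
Expand each $K_e$ over sites and over the coordinates of the vectors $y$. The expectation factorizes over the nodes. Expand the moment at each node into joint cumulants. A term of this expansion partitions the edges at every node, and so splits the nodes of $F$ to produce a graph $F'$ with the same edges. The cycle space of $F'$ is contained in that of $F$. The variables are centred, so only graphs $F'$ of minimum degree at least two contribute. Each component of such a graph contains a cycle, so there are at most $\kappa(F)$ components.

A cumulant that involves both histories vanishes. Within one history, suppose that two consecutive sites of the cumulant are at distance $l\ge1$. The label is redrawn between them with probability $1-\eta^l$. Thus the joint law is within $\eta^l$ of one under which the two sides are independent, and the cumulant is $O(\eta_0^l)$. Cumulants therefore decay exponentially in the diameter of their set of sites.

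In a component of $F'$ with $f$ edges, fix the site of one edge. Summing over the other sites, with their weights, gives $O(L^{1-f})$. Summing over the first site costs a factor $\sum_sw_s\le1$. Multiplying over the components proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cycles}]
Let $Y_e=(A_e-p)/p$ and $Y_\Gamma=\prod_{e\in\Gamma}Y_e$. Given the labels,
\[
\E[Y_e\mid g]=K_e,\qquad \E[Y_e^2\mid g]=\frac{1-p}p+\frac{1-2p}{p}K_e .
\]
The first identity gives the mean of $T$. For a $j$-cycle, the product of $K_e$ over a nonempty proper subset has mean zero, and $t_j=O(L^{1-j})$. Hence $\operatorname{Var}Y_\Gamma=(1+o(1))((1-p)/p)^j$. There are $(1+o(1))N^j/(2j)$ cycles, so these variances contribute $1+o(1)$ to $\operatorname{Var}T_j$.

Cycles with no common node are independent. Consider distinct intersecting cycles of lengths $j,j'$ with $l$ common edges. Their symmetric difference has $f=j+j'-2l\ge3$ edges. Their union has cycle dimension $\kappa\ge2$ and $f+l+1-\kappa$ nodes. Lemma~\ref{lem:moment} bounds both $|\E Y_\Gamma Y_{\Gamma'}|$ and $|\E Y_\Gamma\,\E Y_{\Gamma'}|$ by $Cp^{-l}L^{\kappa-f}$. The normalizations of $T_j$ and $T_{j'}$ multiply to $O(c^{f/2+l}N^{-f-2l})$. Each of the boundedly many intersection patterns thus contributes at most
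\[
C\,c^{f/2+l}N^{-f-2l}\cdot N^{f+l+1-\kappa}\cdot p^{-l}L^{\kappa-f}
=C\varepsilon^{f/2}N\Big(\frac LN\Big)^{\kappa}\le C\varepsilon^{3/2}\frac{L^2}{N}\le C\varepsilon^{1/2}
\]
to $|\operatorname{Cov}(T_j,T_{j'})|$. Here we used $L\le N$ and $c\le N$.
\end{proof}

\section{Fisher information of a snapshot}\label{sec:fisher}

We prove Proposition~\ref{prop:fisher}. We use freely that Fisher information obeys the chain rule and does not decrease when more is observed.

\subsection*{Reduction to few sites}
By homogeneity, assume $\|\alpha\|_1=1/L$. Consider the vectors $\beta$ in a closed orthant containing $\alpha$ that satisfy $\|\beta\|_1=1/L$ and $\partial_\beta z=\partial_\alpha z$. They form a compact polytope, cut out of the orthant by $m-1$ linear equations. Its vertices have at most $m-1$ nonzero coordinates. Since $I_w$ is a convex quadratic form, its maximum on the polytope is attained at a vertex. It is therefore enough to prove
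\begin{equation}\label{eq:local}
I_w(\beta)\le(1+o(1))|\partial_\beta z|^2+o(L^{-2})
\end{equation}
when $\|\beta\|_1=1/L$ and $\beta$ is supported on a set $J$ of at most $m$ sites. In this section a dot denotes $\partial_\beta$.

\subsection*{Revealing the rest of the history}
Let $n=\lceil\log N\rceil$ and $\rho=n^5/L$. Let $W$ be the set of sites within distance $(n+1)n^2$ of $J$, so that $|W|\le Cn^3$. Let $Z$ consist of the labels of all nodes at all sites outside $W$. Write
\[
K_e=U_e+\rho v_e,\qquad U_e=\sum_{s\notin W}w_sh_e^s,\qquad v_e=\rho^{-1}\sum_{s\in W}w_sh_e^s .
\]
Then $U_e$ is a function of $Z$ with $\dot U_e=0$, while $|v_e|,|\dot v_e|\le C/n^2$.

Call $Z$ \emph{good} if $|U_e|\le L^{-1/4}$ for all $e$. Within one history, $h_e^0$ and the variables $h_e^{s}-\eta^2h_e^{s-1}$ are bounded martingale differences. In terms of them, $U_e$ has nonnegative coefficients that are $O(1/L)$ and have bounded sum. By Azuma's inequality, $Z$ fails to be good with probability at most $4N^2e^{-\sqrt L/C}$, which is negligible.

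The law of $Z$ does not depend on $w$, so $I_w(\beta)$ is at most the average over $Z$ of the conditional information of $A$. This conditional information is always at most $CN^2$, as one sees by revealing all labels. Only good $Z$ therefore matter.

\subsection*{Comparison with erasures}
Given the labels, draw independent signs $B_e\in\{\pm1\}$ with means $v_e$. For good $Z$, we can generate $A_e$ from $B_e$ as a Bernoulli variable of mean $p(1+U_e+\rho B_e)$. Given $Z$, this channel does not change as $w$ moves in the direction $\beta$. Set
\[
\gamma=\max\Big\{\frac{p^2\rho^2}{q(1-q)}:\ |q/p-1|\le L^{-1/4}+\rho\Big\},\qquad d=N\gamma .
\]
Then
\begin{equation}\label{eq:d}
d=(1+o(1))\,\tilde c\rho^2\le L^{-\delta+o(1)},\qquad \gamma\le C\rho^2 .
\end{equation}
Let $H$ be an independent Erd\H{o}s--R\'enyi graph with edge probability $\gamma$, and let $B_H=(B_e)_{e\in H}$. We claim that, given a good $Z$, the information in $A$ is at most that in $(H,B_H)$.

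This is the Fisher information form of the comparison in \cite{PW}. To prove it, replace the outputs $A_e$ one at a time by outputs that show $B_e$ with probability $\gamma$ and nothing otherwise. Condition on all the other current outputs, and let $\bar B$ be the conditional mean of $B_e$. Then $A_e$ is Bernoulli with mean $q=p(1+U_e+\rho\bar B)$, and its conditional information is
\[
\frac{p^2\rho^2(\partial_\beta\bar B)^2}{q(1-q)}\le\gamma\,\frac{(\partial_\beta\bar B)^2}{1-\bar B^2}.
\]
The right side is the conditional information of the new output. The claim follows from the chain rule.

The signs $B_e$ are defined for every $Z$, good or not. Given $Z$ and $H$, the signs on different components of $H$ are independent. Let $I(Q)$ denote the information in $(B_e)_{e\in Q}$ given $Z$, averaged over $Z$. We have shown that
\begin{equation}\label{eq:components}
I_w(\beta)\le\E\sum_{Q\text{ component of }H}I(Q)+\negl .
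\end{equation}

\subsection*{Information in a component}
Revealing all labels gives $I(Q)\le\sum_{e\in Q}\E\,\dot v_e^2/(1-v_e^2)\le|Q|$. For small components we need more. Put
\[
\mu_Z(F)=\E\Big[\prod_{e\in F}v_e\Bigm| Z\Big],\qquad \mu(F)=\E\,\mu_Z(F).
\]
If $|Q|\le n$, the law of the signs on $Q$ has density $\E[\prod_{e\in Q}(1+b_ev_e)\mid Z]$ at $b\in\{\pm1\}^Q$ with respect to the uniform law. This density is at least $(1-C/n^2)^n=1-o(1)$, and its Fourier coefficients are the $\mu_Z(F)$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
I(Q)\le(1+o(1))\sum_{F\subseteq Q}\E\,\dot\mu_Z(F)^2 .
\end{equation}

\begin{lemma}\label{lem:gap}
Let $|F|\le n$. If $F$ is a forest, then $\dot\mu_Z(F)=\negl$. If $F$ contains exactly one cycle $\Gamma$, then $\dot\mu_Z(F)=\dot\mu(\Gamma)\,\mu_Z(F\setminus\Gamma)+\negl$. The errors are uniform in $F$ and $Z$.
\end{lemma}

\begin{proof}
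Expand $\dot\mu_Z(F)$ over the differentiated edge $e_0$ and over the sites $s_e\in W$ of all edges, where $s_{e_0}\in J$. Each term is a coefficient times $\E[h_F\mid Z]$, with the notation $h_{F'}=\prod_{e\in F'}h_e^{s_e}$. The absolute values of the coefficients sum to at most $|F|(C/n^2)^{|F|}$. Hence errors of size $k_0^{|F|}\negl$ in the individual terms add up to a negligible quantity.

Fix a term. Let $S\subseteq F$ consist of the edges whose site can be reached from $s_{e_0}$ by jumps of length at most $n^2$ between sites used in the term. The sites of $S$ span an interval that lies within distance $(n-1)n^2$ of $J$. This interval is at distance more than $n^2$ from the sites of $F\setminus S$ and from the complement of $W$.

The $l$-step transition probabilities of a history are $k^{-1}(1+O(\eta_0^l))$. Condition on all labels at distance more than $n^2$ from the interval. By the Markov property, the labels of one node on the interval then have density $1+O(\eta_0^{n^2})$ with respect to their unconditional law. At most $2n$ nodes are involved, so for every $F'\subseteq F$
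\begin{equation}\label{eq:split}
\E[h_{F'}\mid Z]=\E[h_{F'\cap S}]\;\E[h_{F'\setminus S}\mid Z]+k_0^{|F'|}\negl .
\end{equation}
The first factor vanishes whenever $F'\cap S$ has a node of degree one. Since $e_0\in S$, this settles the case of forests. In the other case it shows that only terms with $S=\Gamma$ matter, so we may discard those with $e_0\notin\Gamma$.

For $e_0\in\Gamma$ we claim that
\[
\E[h_F\mid Z]=\E[h_\Gamma]\,\E[h_{F\setminus\Gamma}\mid Z]+k_0^{|F|}\negl .
\]
If $S=\Gamma$, this is \eqref{eq:split}. If $S\neq\Gamma$, the left side is within the error. So is the product on the right: one of $S\cap\Gamma$ and $S\setminus\Gamma$ is then a nonempty forest, and we apply \eqref{eq:split} to $\Gamma$ (averaged over $Z$) or to $F\setminus\Gamma$. Summing the claim over all terms with $e_0\in\Gamma$ proves the lemma.
\end{proof}

Let $\Gamma$ have length $j\le m$. In the derivative of \eqref{eq:trace}, every term that uses a site outside $W$ carries a factor at most $\eta_0^{n^2}$. Hence $\dot\mu(\Gamma)=\rho^{-j}\dot t_j+\negl$. We also have $|\mu_Z|\le1$, $|\dot\mu(\Gamma)|\le1$ and $2^n\le2N$. By \eqref{eq:parseval} and Lemma~\ref{lem:gap}, a tree with at most $n$ nodes has negligible information. A component with $l\le n$ nodes whose only cycle has length $j\le m$ satisfies
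\begin{equation}\label{eq:uni}
I(Q)\le(1+o(1))\,2^{l-j}\rho^{-2j}\,\dot t_j^{\,2}+\negl .
\end{equation}

\subsection*{Summing over components}
Choose a spanning tree and then the additional edges. For $l\ge2$ and $\kappa_0\in\{0,1,2\}$, the expected number of connected subgraphs of $H$ with $l$ nodes and cycle dimension at least $\kappa_0$ is at most
\[
\frac{N^l}{l!}\,l^{l-2}\gamma^{l-1}\sum_{\kappa\ge\kappa_0}\frac{(\gamma l^2)^\kappa}{\kappa!}\le N^{1-\kappa_0}(Cd)^{l-1+\kappa_0},
\]
because $\gamma l^2\le dl\le l$. We use this bound, $I(Q)\le l^2$ and \eqref{eq:d} to estimate \eqref{eq:components}.
\begin{itemize}
\item Components with more than $n$ nodes contribute at most $N^3\sum_{l>n}(Cd)^{l-1}$. This is negligible because $d\to0$. The smaller trees also contribute negligibly.
\item Components with $\kappa\ge2$ have at least four nodes. They contribute $O(d^5/N)=O(d^4\rho^2)=o(L^{-2})$.
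\item Components with a single cycle, of length greater than $m$, contribute $O(d^{m+1})=o(L^{-2})$.
\item The expected number of $j$-cycles in $H$ is at most $d^j/(2j)$. By \eqref{eq:uni}, the remaining components whose cycle has length $j\le m$ contribute, up to a negligible term, at most
\[
(1+o(1))\,\rho^{-2j}\dot t_j^{\,2}\Big(\frac{d^j}{2j}+\sum_{l>j}(Cd)^l\Big)=(1+o(1))\,\frac{\tilde c^{\,j}\,\dot t_j^{\,2}}{2j}=(1+o(1))\,\dot z_j^2 .
\]
\end{itemize}
This proves \eqref{eq:local}, and with it Proposition~\ref{prop:fisher}. \qed

\section{Thresholds for learning the persistence parameters}\label{sec:stairs}

A function of $\theta$ is \emph{learnable} on a set of parameters if some estimator based on one snapshot converges to it in probability, uniformly on the set. It has \emph{threshold} $c_*$ if, along sequences satisfying \eqref{eq:regime}, it is learnable when $c/c_*\to\infty$ and is not learnable when $c/c_*\to0$. Fix $0<a_1<a_0$ and $0\le\eta_1<\eta_0$. The unknown coordinates of $(a,\lambda,\eta)$ range over the box
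\[
[a_1,a_0]\times[\lambda_0^{-1},\lambda_0]\times[\eta_1,\eta_0].
\]
Let $\eta_*\approx0.361$ be the value of $\eta$ for which $y=x^2$ is the unique root in $(1,\infty)$ of $5y^3+15y^2-45y+9$.

\begin{theorem}\label{thm:stairs}
Under \eqref{eq:regime} the following hold.
\begin{enumerate}
\item If $k$, $a$ and one of $\lambda,\eta$ are known, the other has threshold $L^{4/3}$.
\item If $k$ and $a$ are known, $(\lambda,\eta)$ has threshold $L^{3/2}$.
\item If only $k$ is known, both $(\lambda,\eta)$ and $(a,\lambda,\eta)$ have threshold $L^{8/5}$ when $\eta_*\notin(\eta_1,\eta_0)$, and threshold $L^{5/3}$ when $\eta_*\in(\eta_1,\eta_0)$.
\item If $k\le k_0$ is unknown too, the three quantities $\eta$, $a/\lambda$ and $(k-1)\lambda$ are learnable when $c/L^{5/3}\to\infty$. Any $\theta,\theta'\in\Theta$ that agree in these three quantities satisfy $\TV(\PP_\theta,\PP_{\theta'})\to0$ throughout \eqref{eq:regime}.
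\end{enumerate}
The estimators use only the signed counts of cycles of length at most six.
\end{theorem}

For example, by the last part $(2,a,\lambda,\eta)$ and $(3,a/2,\lambda/2,\eta)$ are indistinguishable up to $c=L^{2-\delta}$. Yet for $a>0$ each of them can be distinguished from an Erd\H{o}s--R\'enyi graph as soon as $c\gg L^{4/3}$.

We first reduce the theorem to algebra. Let $f$ be a nonconstant continuous function on a compact set of parameters. Suppose that $j_*\le6$ is the least index such that $\psi_3,\dots,\psi_{j_*}$ determine $f$ on this set. Then $f$ has threshold $L^{2-2/j_*}$.

Indeed, by Proposition~\ref{prop:cycles} and Lemma~\ref{lem:path}, the statistic
\[
\hat\psi_j=j\sqrt{2j}\,L^{j-1}\tilde c^{\,-j/2}\,T_j
\]
has mean $\psi_j+O(1/L)$ and variance $O(L^{2j-2}/c^j)$. Above the threshold it is uniformly consistent for every $j\le j_*$. Choose a parameter $\hat\theta$ in the set whose values $\psi_3,\dots,\psi_{j_*}$ are closest to the estimates. By compactness, $f(\hat\theta)$ is uniformly consistent. Conversely, there are two parameters with different values of $f$ and equal $\psi_j$ for $3\le j<j_*$. For this pair $\Delta^2=O(L^2\varepsilon^{j_*})$, which tends to zero below the threshold. By Theorem~\ref{thm:tv}, no estimator is consistent at both.

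It remains to find $j_*$. The variable $y=x^2\ge1$ is strictly increasing in $\eta$, and
\[
P_2=\frac{3y-1}2,\qquad P_3=\frac{x(5y-3)}2,\qquad P_4=\frac{35y^2-30y+3}8 .
\]

\subsection*{Case of one unknown persistence}
The quantity $\psi_3=(k-1)a^3\lambda^{-2}P_2$ is strictly monotone in $\lambda$ and in $\eta$. Thus $j_*=3$.

\subsection*{Case of known assortativity}
At an interior point, a small change of $\eta$ can be compensated in $\psi_3$ by a change of $\lambda$, so $j_*>3$. On the other hand,
\[
\frac{\psi_3^3}{\psi_4^2}=(k-1)a\,\frac{(3y-1)^3}{2y(5y-3)^2},
\]
whose logarithmic derivative in $y$ is $-3(y+1)/\big(y(3y-1)(5y-3)\big)<0$. This ratio determines $\eta$, and $\psi_3$ then determines $\lambda$. Thus $j_*=4$.

\subsection*{Case of unknown assortativity}
For given $k$ and $\eta$, any positive values of $\psi_3,\psi_4$ correspond to exactly one positive pair $(a,\lambda)$, which depends continuously on $\eta$. Varying $\eta$ near an interior point shows that $j_*>4$. The only further information in $\psi_5$ is
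\[
\mathcal R(y)=\frac{\psi_3\psi_5}{\psi_4^2}=\frac{P_2P_4}{P_3^2}=1+\frac{(y-1)(5y^2+3)}{4y(5y-3)^2}.
\]
The derivative $\mathcal R'$ has the sign of $-5y^3-15y^2+45y-9$. This cubic equals $16$ at $y=1$ and is strictly decreasing afterwards. So $\mathcal R$ increases from $1$ to a maximum at $\eta=\eta_*$, and then decreases to its limit $21/20$. If $\eta_*\notin(\eta_1,\eta_0)$, it is injective on the allowed range and $j_*=5$.

Otherwise, take $\eta<\eta_*<\eta'$ close to $\eta_*$ with equal values of $\mathcal R$. Take $(a,\lambda)$ in the interior of its range, and let $(a',\lambda')$ match $\psi_3$ and $\psi_4$. By continuity both points lie in the box. They also agree in $\psi_5$, so $j_*>5$.

Such pairs need not be close to each other. For instance, $\mathcal R(3)=\mathcal R(3/\sqrt5)=19/18$. This gives two models with the same $k$,
\[
(a,\lambda,\eta)\approx(0.9,\ 1,\ 0.518)\qquad\text{and}\qquad(a',\lambda',\eta')\approx(0.711,\ 0.432,\ 0.271),
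\]
that no test separates when $c\ll L^{5/3}$.

To see that $\psi_6$ always suffices, put $\omega=a/\lambda$. The three-term recurrence of the Legendre polynomials gives
\[
4\psi_5=7\psi_4\,\omega x-3\psi_3\,\omega^2,\qquad 5\psi_6=9\psi_5\,\omega x-4\psi_4\,\omega^2 .
\]
This linear system for $(\omega x,\omega^2)$ has determinant $\psi_4^2(27\mathcal R-28)$. If the determinant is nonzero, the system determines $x$. If it is zero, then $\mathcal R=28/27<21/20$, and $\mathcal R$ takes this value only once. In both cases $\eta$ is determined, and hence so are $a$ and $\lambda$. Thus $j_*=6$.

\subsection*{Case of an unknown number of groups}
The last argument finds $\eta$ from $\psi_3,\dots,\psi_6$ without using $k$. Then $\psi_3$ and $\psi_4$ give $a/\lambda$ and $(k-1)\lambda$. Conversely, by \eqref{eq:psi} these three quantities determine every $\psi_j$, so two parameters that share them have $\Delta=0$. This completes the proof of Theorem~\ref{thm:stairs}. \qed

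\section{Comparison with community detection}\label{sec:comp}

In the stationary model, the effective assortativity of \cite{BLMT} at lag $\tau$ equals $\sum_sw_s\eta^{2|s-\tau|}$. Its maximum over $\tau$ lies between $a(1-\xi)$ and $a(1-\xi)x$, which places their detectability line at $c\asymp L^2$ for fixed $a>0$. We check that under \eqref{eq:regime} no other algorithm, and no choice of lag, finds the communities. The overlap of an estimate $\hat g$ with the partition of age $s$ is
\[
q(\hat g,g^s)=\max_\pi\frac{N^{-1}\sum_i\mathbf 1\{\pi(\hat g_i)=g_i^s\}-1/k}{1-1/k},
\]
where $\pi$ ranges over the permutations of the labels.

\begin{proposition}\label{prop:norec}
Under \eqref{eq:regime}, $\E\,q(\hat g(A),g^s)^2\to0$, uniformly over $\theta\in\Theta$, ages $s\ge0$ and estimators $\hat g$. The estimator may depend on $\theta$.
\end{proposition}

\begin{proof}
Truncate the weights as before, and add sites of weight zero if $s>R$. Use the construction of Section~\ref{sec:fisher} with $J=\{s\}$. Let $h=h^s_{\{1,2\}}$. Instead of moving the weights, tilt the law of the labels by the factor $1+\tau h$. At $\tau=0$, the Fisher information of an observation $O$ is $\E(\E[h\mid O])^2$.

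The comparison with erasures used only that, given $Z$, the channel from $B$ to $A$ does not depend on the parameter. It therefore applies here, and gives
\[
\E(\E[h\mid A])^2\le\E(\E[h\mid Z,H,B_H])^2+\negl .
\]
Node $1$ is isolated in $H$ with probability at least $1-d$. In that case, given $Z$, its history is independent of $B_H$ and of node $2$. Moreover $\E[y_1^s\mid Z]$ is negligible. The right side is thus at most $k_0^2d+\negl=o(1)$.

Let $\hat y_i$ be the simplex vector of $\hat g_i$, and let $M=N^{-1}\sum_i\hat y_i(y_i^s)^\top$. Permutations of the labels act by orthogonal matrices $O_\pi$, and $q=\max_\pi\operatorname{tr}(O_\pi M)/(k-1)$. Hence $q^2\le\|M\|_F^2$. By exchangeability of the nodes,
\[
\E\|M\|_F^2=N^{-2}\sum_{i,j}\E\big[(\hat y_i\cdot\hat y_j)(y_i^s\cdot y_j^s)\big]\le \frac{k_0^2}N+k_0\big(\E(\E[h\mid A])^2\big)^{1/2}\to0 .\qedhere
\]
\end{proof}

\section{Conclusions}

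For long-lived links, and in the regime \eqref{eq:regime}, the distinguishability of two snapshots is governed by the numbers $\psi_j$ of \eqref{eq:psi}. The $j$-th of them becomes measurable at mean degree $L^{2-2/j}$. With a known number of groups, the two persistences can therefore be disentangled from one graph in which no partition can be detected, and no procedure works at a lower order of degree than counting signed cycles of length up to six. Without this knowledge, the group persistence can still be learned, but the lifetime of links is seen only through $a/\lambda$ and $(k-1)\lambda$.

The lower bounds concern a single snapshot. Consecutive snapshots show which links are new, and so pose a different problem. We have also not treated degrees $c=L^{2-o(1)}$, group persistence tending to one, or the limit $N\to\infty$ at fixed $c$ and $L$.

\end{document}
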